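# On the Number of Auxiliary Variables Needed for Uniform Newton Convergence in Penalty Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez and Santos showed that, when one auxiliary variable per constraint is added to the stationarity equations of a quadratic penalty function, Newton's method converges quadratically with a radius independent of the penalty parameter $\mu$. This paper determines what can be achieved with fewer variables. For a smooth equality constrained problem with a nonsingular optimality system, all decompositions with $q$ auxiliary variables are considered, subject to a stability condition that recursive quadratic programming satisfies. The best radius of quadratic convergence has exact order $\mu^{1/\nu_q}$ whenever an explicit index $\nu_q$ of the constraints is finite. The values of $q$ that allow a radius independent of $\mu$ are characterized. In particular, one variable per constraint is necessary if the feasible set is not locally contained in a hyperplane. At a minimizer, this last conclusion also holds without stability and for merely linear contraction, provided that the contraction persists under small linear perturbations of the objective.

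**Key Words.** Recursive quadratic programming, penalty methods, lifted Newton methods, lower bounds.

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $1\le m<n$. For a fixed multiplier estimate $\lambda$, write $\ell=f+\lambda^Th$. Penalty and augmented Lagrangian methods compute stationary points of

$$P_\mu(x)=\ell(x)+\frac1\mu E(x),\qquad E(x)=\frac12|h(x)|^2, \tag{2}$$

where $|\cdot|$ is the Euclidean norm and $\mu>0$ is small. In *Recursive Quadratic Programming* (RQP, Ref. [1]), Newton's method is applied to

$$\nabla\ell(x)+h'(x)^Ty=0,\qquad h(x)-\mu y=0. \tag{3}$$

Gould (Ref. [2]) used such additional variables to stabilize the linear algebra. Martínez and Santos (Ref. [3]) proved that they also improve the nonlinear iteration: for (3), the convergence region and the constant of quadratic convergence can be taken independent of $\mu$.

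In its last section, Ref. [3] presents (3) as one instance of a general procedure. A system written as $G(x,\varphi(x))=0$ is replaced by $G(x,y)=0$, $\varphi(x)-y=0$. Since $\nabla P_\mu$ can be written in this form in many ways, it is natural to ask whether another choice gives the same uniformity with fewer than $m$ new variables and, if not, how much is lost. Both questions are answered here.

Let $\tilde x$ be the stationary point of $P_\mu$ under study. A *decomposition with $q$ auxiliary variables* is a $C^1$ map $\Phi=(G,K)$ from an open subset of $\mathbb R^n\times\mathbb R^q$ into $\mathbb R^n\times\mathbb R^q$, with a zero $\tilde z=(\tilde x,\tilde y)$, such that

$$K(x,y)=0\ \Longrightarrow\ G(x,y)=\nabla P_\mu(x). \tag{4}$$

The map may depend in any way on $\mu$, on the problem and even on its solution. Property (4) is automatic for a reformulation $\nabla\ell(x)+G_0(x,y)=0$, $K(x,y)=0$ whose solutions give stationary points of $P_\mu$ for every objective $\ell$. To see this, take $\ell$ linear.

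Put $\|(x,y)\|=\max\{|x|,|y|\}$ and let $N(z)=z-\Phi'(z)^{-1}\Phi(z)$ be the Newton map. A number $\rho>0$ will be called a *quadratic radius* of $\Phi$ if $N$ is defined on the ball $\|z-\tilde z\|\le\rho$ and satisfies there

$$\|N(z)-\tilde z\|\le\frac{1}{2\rho}\|z-\tilde z\|^2. \tag{5}$$

This number measures both the size of the region and the speed of convergence. Every smaller positive number is also a quadratic radius. The decomposition is called *$M$-stable* if

$$\|\Phi'(\tilde z)^{-1}(b,0)\|\le M|b|\quad\text{for all } b\in\mathbb R^n. \tag{6}$$

This means that the solution has bounded sensitivity to linear perturbations of the objective. By Theorem 2.2 and formula (30) of Ref. [3], the system (3) satisfies (5) and (6) with $\rho$ and $M$ independent of $\mu$.

It will be proved that the best quadratic radius of a stable decomposition with $q$ variables has order $\mu^{1/\nu_q}$, whenever the index $\nu_q$ defined in (13) is finite. For some problems, including all those with orthogonality constraints on a matrix with more rows than columns, $m-1$ variables give only the order $\mu$, which is already obtained with none. For other problems, each new variable improves the exponent.

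The closest earlier results compare particular formulations. Besides Ref. [3], Villalobos, Tapia and Zhang (Ref. [4]) compared the convergence radii of the primal and primal–dual barrier systems, and Wright (Ref. [5]) analyzed the primal one. Albersmeyer and Diehl (Ref. [6]) studied the introduction of intermediate variables under the name of *lifting*. Algorithms that select liftings by means of local contraction coefficients are proposed in Ref. [7]. Lower bounds that hold for all liftings of a given dimension do not seem to have been available. The question is analogous to the one raised by Yannakakis (Ref. [8]) for linear programs.

Section 2 contains the matching lower and upper bounds, and Section 3 evaluates them on examples. Section 4 treats weaker hypotheses and the barrier function. The scope of the results is discussed in Section 5.

## 2 The Decomposed Nonlinear Systems

**Main Assumptions.** The functions $\ell$ and $h$ are $C^\infty$. For $\mu=0$, the system (3) has a solution $(x^*,y^*)$ at which its Jacobian is nonsingular.

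Put $d=n-m$. After a translation and a rotation, $x^*=0$, $x=(u,w)\in\mathbb R^d\times\mathbb R^m$ and $h'(0)=(0\ \ A)$, with $A$ nonsingular. Then $\nabla_u\ell(0)=0$, and the reduced Hessian

$$W=\nabla^2_{uu}\ell(0)+\sum_{i=1}^m y_i^*\nabla^2_{uu}h_i(0)$$

is nonsingular. By the implicit function theorem, the system

$$\nabla\ell(x)+h'(x)^T\eta=b,\qquad h(x)-\mu\eta=0 \tag{7}$$

has a locally unique solution, which is smooth in $(\mu,b)$ near $(0,0)$. Let $\tilde x(\mu,b)$ be its primal part, and put $\tilde x=\tilde x(\mu,0)=O(\mu)$. Taking a Schur complement in the Jacobian of (7) shows that, for small $\mu>0$ and small $b$,

$$\mu^m\,|\det\nabla^2P_\mu(\tilde x(\mu,b))|\ \text{ is bounded away from zero.} \tag{8}$$

Differentiation of (7) gives

$$X_\mu:=[\nabla^2P_\mu(\tilde x)]^{-1}=\partial_b\tilde x(\mu,0)=\begin{pmatrix}W^{-1}&0\\0&0\end{pmatrix}+O(\mu). \tag{9}$$

Let us now define the index. Put $\sigma(x)=\nabla_wE(x)=h_w(x)^Th(x)$. The map $x\mapsto(u,\sigma(x))$ has derivative $\operatorname{diag}(I,A^TA)$ at the origin, so it is a local diffeomorphism. A smooth function $\Gamma(u,\beta)$ with values in $\mathbb R^d$ is therefore defined near the origin by

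$$\Gamma(u,\sigma(x))=\nabla_uE(x)=h_u(x)^Th_w(x)^{-T}\sigma(x). \tag{10}$$

Locally, the feasible set is given by $\sigma(x)=0$ and is a graph $w=\gamma(u)$. From (10),

$$\Gamma(u,0)=0,\qquad \partial_\beta\Gamma(u,0)=-\gamma'(u)^T, \tag{11}$$

$$\Gamma(u,\beta)=S(\beta)u+Q(\beta)+O(|(u,\beta)|^3),\qquad S(\beta)=\sum_{i=1}^m(A^{-T}\beta)_i\nabla^2_{uu}h_i(0), \tag{12}$$

where $Q$ is a vector of $d$ quadratic forms.

For a subspace $\Lambda\subset\mathbb R^m$, let $\operatorname{ord}\Lambda\in\{2,3,\dots,\infty\}$ be the degree of the first nonzero Taylor term, at the origin, of the restriction of $\Gamma$ to $\mathbb R^d\times\Lambda$. For $0\le q\le m$, define

$$\nu_q=\sup\{\operatorname{ord}\Lambda-1\ :\ \dim\Lambda=m-q\}. \tag{13}$$

Finally, let $V\subset\mathbb R^m$ be the smallest subspace that contains $\gamma(u)$ for all sufficiently small $u$. Then $\mathbb R^d\times V$ is the local affine hull of the feasible set. In particular, $V=\mathbb R^m$ exactly when this set is not locally contained in a hyperplane.

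One consequence of (4) will be used repeatedly. Suppose that $K(z)=0$ and $\Phi'(z)$ is nonsingular, where $z=(x,y)$. For $b$ near $G(z)$, the local solution $(x(b),y(b))$ of $\Phi=(b,0)$ satisfies $\nabla P_\mu(x(b))=b$. Hence $\nabla^2P_\mu(x)$ *is nonsingular at every such point*. At $\tilde z$, with $J=\Phi'(\tilde z)$, this argument gives

$$Zb:=J^{-1}(b,0)=(X_\mu b,\,Yb) \tag{14}$$

for some $q\times n$ matrix $Y$.

Theorems 2.1 and 2.2 are preparatory, and the main results are Theorems 2.3–2.5. Constants may depend on the problem and on $M$, but not on $\mu$ or on the decomposition. The first proof uses the classical Newton path (see Ref. [9]) and needs no bound on the derivatives of $\Phi$.

**Theorem 2.1.** If $\rho$ is a quadratic radius of $\Phi$, then $\Delta(e)=J^{-1}\Phi(\tilde z+e)-e$ satisfies

$$\|\Delta(e)\|\le\|e\|^2/\rho\quad\text{for all } \|e\|<\rho. \tag{15}$$

**Proof.** Let $0<r=\|e\|<\rho$. Since $N$ is continuous, the problem

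$$\dot z=N(z)-z,\qquad z(0)=\tilde z+e \tag{16}$$

has a solution. Put $\zeta(t)=\exp(t)(z(t)-\tilde z)$. While $z(t)$ remains in the ball, (5) gives

$$\|\dot\zeta\|=\exp(t)\,\|N(z)-\tilde z\|\le\exp(-t)\,\|\zeta\|^2/(2\rho).$$

Integrating this inequality and using $r<\rho$, we obtain

$$\|\zeta(t)\|\le\frac{2r}{1+\exp(-t)},\qquad \|z(t)-\tilde z\|\le\frac{2r}{1+\exp(t)}\le r.$$

So the solution exists for all $t\ge0$ and tends to $\tilde z$. Moreover, $\zeta(t)$ has a limit $\zeta_\infty$, and

$$\|\zeta_\infty-e\|\le\frac{2r^2}{\rho}\int_0^\infty\frac{\exp(-t)\,dt}{(1+\exp(-t))^2}=\frac{r^2}{\rho}.$$

By (16), $\exp(t)\Phi(z(t))$ is constant. Letting $t\to\infty$ gives $\Phi(\tilde z+e)=J\zeta_\infty$, and (15) follows. □

**Theorem 2.2.** Given $M$, there exist $c,C>0$ with the following property. If an $M$-stable decomposition has a quadratic radius $\rho$ with $\mu/c\le\rho\le c$, then

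$$|\Gamma(u,\beta)|\le C\mu\rho \tag{17}$$

whenever $|u|\le c\rho$, $|\beta|\le c\rho$ and $|Y(0,\beta)|\le c\mu\rho$.

**Proof.** Fix such a pair $(u,\beta)$. A point $x$ will be found whose first component is $u$ and at which $\nabla P_\mu(x)=(a,\beta/\mu)$, with $|a|\le\rho$.

Put $p=Z(0,\beta)/\mu$. By (9) and the hypotheses, $\|p\|=O(c\rho)$. Let $\pi$ be the projection on the $u$-component. Let $X_{uu}$ be the upper left block of $X_\mu$, which has a bounded inverse by (9). Define the continuous maps

$$a(e)=X_{uu}^{-1}\big(u-\pi\tilde z-\pi p+\pi\Delta(e)\big),\qquad T(e)=Z(a(e),0)+p-\Delta(e).$$

Then $\pi T(e)=u-\pi\tilde z$. By (6), (15) and $|\tilde x|=O(\mu)=O(c\rho)$, there is $C_1\ge1$, independent of the small number $c$, such that

$$\max\{|a(e)|,\|T(e)\|\}\le C_1\big(c\rho+\|e\|^2/\rho\big).$$

Take $\delta=1/(2C_1)$ and $c\le\delta^2$. Then $T$ maps the ball $\|e\|\le\delta\rho$ into itself, and Brouwer's theorem provides a fixed point $e$.

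With $a=a(e)$, the fixed point equation says that $\Phi(\tilde z+e)=((a,\beta/\mu),0)$. The primal part $x$ of $\tilde z+e$ has first component $u$, and $|x|=O(\rho)$. By (4) and (10),

$$\Gamma(u,\sigma(x))=\mu\,(a-\nabla_u\ell(x))=O(\mu\rho),\qquad \sigma(x)-\beta=-\mu\nabla_w\ell(x)=O(\mu).$$

By (12), $\Gamma'=O(\rho)$ on the segment between $(u,\sigma(x))$ and $(u,\beta)$. This proves (17). □

**Theorem 2.3.** Assume that $\nu_q<\infty$. Given $M$, there exist $C,\hat\mu>0$ such that, for $0<\mu\le\hat\mu$, every quadratic radius of every $M$-stable decomposition with $q$ auxiliary variables satisfies

$$\rho\le C\mu^{1/\nu_q}.$$

**Proof.** Write $\nu=\nu_q$. Let us first show that there exist $c_1,t_0>0$ such that, for every $\Lambda$ of dimension $m-q$ and all $0<t\le t_0$,

$$\max\{|\Gamma(u,\beta)|:\ |u|\le t,\ |\beta|\le t,\ \beta\in\Lambda\}\ge c_1t^{\nu+1}. \tag{18}$$

Represent $\Lambda$ as the range of a matrix $U$ with orthonormal columns. By (13), the Taylor polynomial of degree $\nu+1$ of $(u,\xi)\mapsto\Gamma(u,U\xi)$ is nonzero. It depends continuously on $U$, which ranges over a compact set. So it always has a coefficient of modulus at least some fixed $c_0>0$.

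After the substitution $(u,\xi)\to(tu,t\xi)$ with $t\le1$, some coefficient has modulus at least $c_0t^{\nu+1}$. All norms on the polynomials of degree at most $\nu+1$ are equivalent, and the Taylor remainder is $O(t^{\nu+2})$ uniformly in $U$. This proves (18).

Take $c$ from Theorem 2.2, reduced so that $c^2\le t_0$, and put $\rho'=\min\{\rho,c\}$. The kernel of $\beta\mapsto Y(0,\beta)$ contains a subspace $\Lambda$ of dimension $m-q$. If $\rho'\ge\mu/c$, then (17) and (18) give

$$c_1(c\rho')^{\nu+1}\le C\mu\rho'.$$

Otherwise $\rho'<\mu/c$. In both cases $\rho'=O(\mu^{1/\nu})$. For small $\mu$ this forces $\rho'<c$, so $\rho'=\rho$. □

**Theorem 2.4.** Assume that $\nu_q<\infty$. There exist $c,M>0$ such that, for all small $\mu$, some $M$-stable decomposition with $q$ auxiliary variables has quadratic radius $c\mu^{1/\nu_q}$. It can be chosen affine in $y$.

**Proof.** Let $\Lambda$ attain $\nu=\nu_q$ in (13). Rotate $w$ so that $\Lambda=\{0\}\times\mathbb R^{m-q}$, and split $w$, $\beta$ and $\sigma$ accordingly. Define

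$$R(x)=\Gamma(u,(0,\sigma_2(x))),\qquad D(x)=\int_0^1\partial_{\beta_1}\Gamma(u,(t\sigma_1(x),\sigma_2(x)))\,dt.$$

Since $\nabla_uE=D\sigma_1+R$, the formulae

$$G(x,y)=\nabla\ell(x)+\begin{pmatrix}D(x)y+R(x)/\mu\\ y\\ \sigma_2(x)/\mu\end{pmatrix},\qquad K(x,y)=\sigma_1(x)-\mu y \tag{19}$$

define a decomposition. Its solution has the bounded auxiliary part $\tilde y=-\nabla_{w_1}\ell(\tilde x)$.

Let $\hat\Phi$ be obtained by multiplying the third block of $G$ by $\mu$. This does not change the Newton map. The matrix $\hat J=\hat\Phi'(\tilde z)$ is bounded, because $R'(0)=0$ and $\tilde x=O(\mu)$. By (4), the Schur complement of $K_y=-\mu I$ in $J$ is $\nabla^2P_\mu(\tilde x)$. Hence

$$|\det\hat J|=\mu^m|\det\nabla^2P_\mu(\tilde x)|.$$

By (8) and Cramer's rule, $\|\hat J^{-1}\|\le M$ for some constant $M$. For $\mu\le1$, this implies (6).

Now $R(x)=O(|x|^{\nu+1})$, so $R''(x)=O(|x|^{\nu-1})$. All the terms of $\hat\Phi$ other than $R/\mu$ have bounded second derivatives near $\tilde z$. Therefore, on the ball of radius $\mu^{1/\nu}$ about $\tilde z$, the Jacobian $\hat\Phi'$ has a Lipschitz constant $L=C\mu^{-1/\nu}$.

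If, in addition, $\|z-\tilde z\|\le1/(2ML)$, the usual perturbation argument gives $\|\hat\Phi'(z)^{-1}\|\le2M$ and

$$\|N(z)-\tilde z\|\le ML\|z-\tilde z\|^2.$$

So $\min\{\mu^{1/\nu},1/(2ML)\}$ is a quadratic radius. □

A family of decompositions, defined for all small $\mu$, will be called *uniform* if (5) and (6) hold with $\rho$ and $M$ independent of $\mu$.

**Theorem 2.5.** Let $0\le q\le m$.

(i) A uniform family with $q$ auxiliary variables exists if and only if $\Gamma$ vanishes near the origin on $\mathbb R^d\times\Lambda$, for some subspace $\Lambda$ of dimension $m-q$.

(ii) In that case $q\ge\dim V$. In particular, $q=m$ if the feasible set is not locally contained in a hyperplane.

(iii) Suppose that $V=\mathbb R^m$. In every uniform family with $m$ variables, the set $K=0$ is, near $\tilde z$, a graph $y=\varphi_\mu(x)$ with

$$\varphi_\mu'(\tilde x)=\Theta_\mu\,\frac{h'(\tilde x)}{\mu}+O(1),$$

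where the matrices $\Theta_\mu$ and $\Theta_\mu^{-1}$ are bounded as $\mu\to0$.

**Proof.** (i) If such a $\Lambda$ exists, then $R\equiv0$ in (19). The preceding proof then applies on a fixed ball, with $L$ independent of $\mu$.

Conversely, consider a uniform family, and reduce $\rho$ so that Theorem 2.2 applies. Choose subspaces $\Lambda_\mu$ of dimension $m-q$ on which $Y(0,\cdot)$ vanishes. Along some sequence $\mu\to0$ they converge to a subspace $\Lambda$. Passing to the limit in (17) shows that $\Gamma(u,\beta)=0$ for $\beta\in\Lambda$ and $|u|,|\beta|\le c\rho$.

(ii) By (11), $\gamma'(u)^T\beta=0$ for all $\beta\in\Lambda$ and all small $u$. Since $\gamma(0)=0$, the subspace $\Lambda$ is orthogonal to $V$.

(iii) By (14) and the inverse function theorem, the set $K=0$ is locally a graph with $\varphi_\mu'(\tilde x)=Y\nabla^2P_\mu(\tilde x)$. This gives the stated formula with

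$$\Theta_\mu=Yh'(\tilde x)^T=Yh'(0)^T+O(\mu),$$

which is bounded by (6). It remains to bound $\beta\mapsto Y(0,\beta)$ from below.

Suppose that, along a sequence $\mu\to0$, unit vectors $\beta_\mu\to\beta$ satisfy $Y(0,\beta_\mu)\to0$. For each fixed $t>0$, Theorem 2.2 eventually applies to $(u,t\mu\beta_\mu)$. Dividing (17) by $\mu$ and using (11), we obtain $t|\gamma'(u)^T\beta|\le C\rho$ for $|u|\le c\rho$. Since $t$ is arbitrary, $\beta$ is orthogonal to $V=\mathbb R^m$, a contradiction. □

**Remarks.** When $V=\mathbb R^m$, part (iii) says that the auxiliary variables of a minimal uniform family are, to leading order at the solution, the RQP variables $h(x)/\mu$ in another basis.

If $\nu_q=\infty$, compactness of the set of subspaces gives a $\Lambda$ of infinite order. For analytic $h$, the condition in (i) then holds. Thus, for analytic constraints, Theorems 2.3–2.5 give the exact order of the best radius for every $q\le m$.

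## 3 Examples

**Example 3.1 (independent curvatures).** Suppose that the matrices $\nabla^2_{uu}h_i(0)$ are linearly independent. This is the generic situation when $m\le d(d+1)/2$. Then $S(\beta)\ne0$ for all $\beta\ne0$, and $\nu_q=1$ for every $q<m$. The best radius has order $\mu$ with $0,1,\dots,m-1$ variables, and order one with $m$ variables.

This covers the ellipse problem in Section 3 of Ref. [3]. It also covers the $p(p+1)/2$ constraints $U^TU=I$ on a $k\times p$ matrix with $k>p$. Indeed, a linear combination of these constraints has the form $\operatorname{tr}(\Sigma(U^TU-I))$ with $\Sigma$ symmetric. Its second derivative in the tangent direction $va^T$, where $U^Tv=0$ and $|v|=1$, is $2a^T\Sigma a$. This vanishes for all $a$ only if $\Sigma=0$.

**Example 3.2 (the moment curve).** Let $d=1$, $\lambda=0$, and consider

$$\text{Minimize } \frac{u^2}{2}\quad\text{subject to } h_i(x)=w_i-\frac{u^{i+1}}{i+1}=0,\quad i=1,\dots,m.$$

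Here $\sigma=h$ and $\Gamma(u,\beta)=-\sum_i\beta_iu^i$. Let $q<m$. The coordinates $\beta_1,\dots,\beta_q$ can vanish on a subspace of dimension $m-q$, but $\beta_1,\dots,\beta_{q+1}$ cannot. Hence $\nu_q=q+1$, which gives Table 3.1.

| $q$ | $0$ | $1$ | $2$ | $\cdots$ | $m-1$ | $m$ |
|---|---|---|---|---|---|---|
| Radius | $\mu$ | $\mu^{1/2}$ | $\mu^{1/3}$ | $\cdots$ | $\mu^{1/m}$ | $1$ |

**Table 3.1.** *Exact order of the best quadratic radius of a stable decomposition.*

The optimal system (19) simply keeps the multipliers of the first $q$ constraints.

The same problem shows why (6) is needed. For $m\ge3$, introduce $y_1=h_1/\mu$ and $y_2=u/\mu$. Up to constant scaling of the equations, the map

$$\Big(y_2-y_1y_2-\sum_{i\ge2}\mu^{i-2}y_2^ih_i,\ \ y_1,\ \ h_2,\dots,h_m,\ \ h_1-\mu y_1,\ \ u-\mu y_2\Big)$$

is a decomposition. It is polynomial in $(x,y,\mu)$, and its Jacobian at the origin is nonsingular for $\mu=0$. So it has a quadratic radius independent of $\mu$. However, estimating $\tilde y_2$ with bounded error amounts to knowing the optimal $u$ with error $O(\mu)$. The difficulty has been moved into the initial point, and (6) excludes this.

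**Example 3.3 (a flat feasible set).** Let $Q_1,\dots,Q_d$ be symmetric $m\times m$ matrices. Near the origin, take

$$\ell(x)=\tfrac12|u|^2,\qquad h(x)=\Big(I-\sum_ku_kQ_k\Big)^{-1/2}w.$$

The feasible set is $w=0$, and $\Gamma_k(u,\beta)=\frac12\beta^TQ_k\beta$. By Theorem 2.5, the number of variables that a uniform family can save is the largest dimension of a subspace on which all these forms vanish. If $Q_1=I$, then $\nu_q=1$ for all $q<m$. So the behavior of Example 3.1 occurs for every pair $n>m$.

For integers $a_i$, the forms $\beta_i^2-\beta_1^2$, $i=2,\dots,m$, and $(\sum_ia_i\beta_i)^2$ have a common nonzero root exactly when the $a_i$ can be split into two parts with equal sums. Deciding whether even one variable can be saved is therefore NP-hard in this class.

## 4 Weaker Hypotheses and the Barrier Approach

In the next two theorems, $W$ is assumed positive definite, so that $x^*$ is a strict local minimizer. It is standard that $\nabla^2P_\mu(\tilde x)$ is then positive definite for small $\mu$. By the observation preceding (14), the Hessian remains positive definite along any curve issuing from $\tilde z$ on which $K=0$ and $\Phi'$ is nonsingular.

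The first result shows that stability is unnecessary when $\nu_q=1$, as in Example 3.1.

**Theorem 4.1.** Assume that $W$ is positive definite and $\nu_q=1$. There exists $C$ such that, for all small $\mu$, every quadratic radius of every decomposition with $q$ auxiliary variables is at most $C\mu$.

**Proof.** Otherwise, $\rho/\mu\to\infty$ along some sequence $\mu\to0$. Choose subspaces $\Lambda_\mu$ of dimension $m-q$ on which $Y(0,\cdot)$ vanishes. Passing to a subsequence, assume that $\Lambda_\mu\to\Lambda$. Fix $\beta\in\Lambda$ and $t\in\mathbb R$, and take $\beta_\mu\in\Lambda_\mu$ with $\beta_\mu\to\beta$.

By (9), the vector $p=Z(0,t\beta_\mu)=(tX_\mu(0,\beta_\mu),0)$ is $O(\mu)$. By (15), the map $e\mapsto p-\Delta(e)$ eventually sends the ball $\|e\|\le2\|p\|$ into itself. It has a fixed point $e=p+o(\mu)$. Then $K(\tilde z+e)=0$, and the primal part $x=(u,w)$ of $\tilde z+e$ satisfies

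$$\nabla P_\mu(x)=(0,t\beta_\mu). \tag{20}$$

Since $\tilde x$ and $X_\mu$ are smooth in $\mu$, the quotient $x/\mu$ has a limit that is affine in $t$. The second block of (20) gives

$$\sigma(x)/\mu\to A^Ty^*+t\beta,\qquad h(x)/\mu\to y^*+tA^{-T}\beta.$$

The trajectory (16) joins $\tilde z+e$ to $\tilde z$ inside the set $K=0$. So $\nabla^2P_\mu(x)$ is positive definite. As $h_u(x)=O(\mu)$, its upper left block tends to $W+tS(\beta)$. This limit is positive semidefinite for every real $t$, whence $S(\beta)=0$.

The first block of (20) can be written as

$$\nabla_u\ell(x)/\mu+\Gamma(u,\sigma(x))/\mu^2=0.$$

By (12), the left side tends to a polynomial in $t$ whose quadratic coefficient is $Q(\beta)$. Thus $Q(\beta)=0$ as well. It follows that $\operatorname{ord}\Lambda\ge3$, contradicting $\nu_q=1$. □

The next theorem requires neither stability nor quadratic convergence. It asks only that Newton's method be a contraction, and remain one when a small linear term is added to the objective. The system (3) has this property, because its Jacobian is uniformly Lipschitz and boundedly invertible on a fixed neighborhood. The kernel of $Y$ is replaced by the Borsuk–Ulam theorem, a device familiar from the theory of nonlinear widths (Ref. [10]).

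**Theorem 4.2.** Assume that $W$ is positive definite, and fix $\rho,\delta>0$ and $\theta\in(0,1)$. Suppose that, for a sequence $\mu\to0$, there are decompositions with $q$ auxiliary variables such that:

(a) $\Phi'$ is nonsingular on $\mathcal B=\{z:\|z-\tilde z\|\le\rho\}$;

(b) for each $|b|\le\delta$, the system $\Phi(z)=(b,0)$ has a solution $z(b)$ with $\|z(b)-\tilde z\|\le\rho/4$, and its Newton map $N_b$ satisfies

$$\|N_b(z)-z(b)\|\le\theta\|z-z(b)\|\quad\text{for all } z\in\mathcal B.$$

Then $q\ge\dim V$.

**Proof.** By (b), $z(b)=(x(b),y(b))$ is the only solution in $\mathcal B$. By (a), it is continuous in $b$. Reduce $\delta$ so that (8) applies. The set of $b$ for which $x(b)=\tilde x(\mu,b)$ contains $0$ and is closed. By (8), it is also open in the ball $|b|\le\delta$. So the two functions coincide.

If $b=(0,\beta)$, then $(0,y^*+A^{-T}\beta)$ solves (7) with $\mu=0$. Hence $x(b)=O(\mu)$ for these vectors $b$.

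Suppose that $q<\dim V$. Apply the Borsuk–Ulam theorem to $y(\cdot)$ on the sphere of radius $\delta$ in $\{0\}\times V$. It provides a vector $b$, depending on $\mu$, with $y(b)=y(-b)$. Consequently,

$$\|z(b)-z(-b)\|=O(\mu).$$

Passing to a subsequence, assume that $b\to(0,\beta_0)$, where $\beta_0\in V$ and $|\beta_0|=\delta$.

For $t\ge1$, let $\omega(t)$ solve $\Phi'(\omega)\dot\omega=(2b,0)$ with $\omega(1)=z(b)$. Then $\Phi(\omega(t))=((2t-1)b,0)$, so that

$$t\dot\omega=\omega-N_{-b}(\omega).$$

By (b), $t\|\dot\omega\|\le2\|\omega-z(-b)\|$. Hence $\|\omega(t)-z(-b)\|=O(\mu t^2)$ while the curve stays in $\mathcal B$. It can therefore be continued up to $\tau=\mu^{-1/3}$. Its endpoint $z^+=(x^+,y^+)$ satisfies

$$\|z^+-z(-b)\|\to0,\qquad x^+\to0,\qquad \Phi(z^+)=(b^+,0),\quad b^+=(2\tau-1)b.$$

Now fix $b'$ with $|b'|\le\delta$, and follow $\dot z=N_{b'}(z)-z$ from $z^+$. The initial distance to $z(b')$ is at most $\rho/2+o(1)$. By (b), after time $s$ it has been multiplied by at most $\exp(-(1-\theta)s)$. So this curve remains in $\mathcal B$ and tends to $z(b')$.

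On the curve $K=0$, and its primal part $\xi(s)$ satisfies

$$\nabla P_\mu(\xi(s))=b'+\exp(-s)(b^+-b').$$

The curve is connected to $\tilde z$ through the points $z(tb')$, $0\le t\le1$. Thus $\nabla^2P_\mu(\xi(s))$ is positive definite. Differentiating the last identity shows that $(b^+-b')^T\xi(s)$ is nonincreasing. Therefore

$$(b^+-b')^T\big(x^+-x(b')\big)\ge0.$$

Dividing by $2\tau-1$ and letting $\mu\to0$ gives $(0,\beta_0)^T\tilde x(0,b')\le0$. Exchanging $b$ and $-b$ gives the opposite inequality.

By (7) and (9), the points $\tilde x(0,b')$ cover a neighborhood of the origin in the feasible set. Hence $\beta_0$ is orthogonal to $V$, which is impossible. □

The closing remarks of Ref. [3] also mention the logarithmic barrier. Consider the minimization of $f$ subject to $g(x)\le0$, with smooth data. Let $x^*$ be a local minimizer with $m$ active constraints, at which linear independence of the active gradients, strict complementarity and the second-order sufficient condition hold. Then

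$$B_\mu(x)=f(x)-\mu\sum_i\log(-g_i(x))$$

has local minimizers $\tilde x\to x^*$, and $-g_i(\tilde x)/\mu$ has a finite positive limit for each active $i$ (Ref. [11]). Decompositions of $\nabla B_\mu$ are defined as in (4), the implication being required only for strictly feasible $x$. The primal barrier system of Refs. [4] and [5] is the case $q=0$.

**Theorem 4.3.** Under these assumptions, there exists $C$ such that, for all small $\mu$, every quadratic radius of every decomposition of $\nabla B_\mu$ with $q<m$ auxiliary variables is at most $C\mu$.

**Proof.** Formula (14) and Theorem 2.1 do not depend on the form of $P_\mu$. Put $H=\nabla^2B_\mu(\tilde x)$. Since $q<m$, the span of the active gradients at $x^*$ contains a unit vector $v$ with $YHv=0$.

The local solution of $\Phi(z)=(tHv,0)$ has derivative $(v,0)$ at $t=0$. Its primal part $x(t)$ is smooth, because $\nabla B_\mu(x(t))=tHv$. By (15),

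$$|x(t)-\tilde x-tv|\le(1+o(1))\,t^2/\rho\quad\text{as } t\to0,$$

so $|x''(0)|\le2/\rho$. On the other hand, differentiating twice gives

$$-Hx''(0)=\nabla^3B_\mu(\tilde x)[v,v]=2\mu\sum_{i\ \text{active}}\frac{(\nabla g_i(\tilde x)^Tv)^2}{|g_i(\tilde x)|^3}\nabla g_i(\tilde x)+O(1/\mu).$$

By linear independence and the choice of $v$, the right side has norm at least $c/\mu^2$. Since $\|H\|=O(1/\mu)$, it follows that $\rho=O(\mu)$. □

## 5 Final Remarks

The uniform convergence theorem of Ref. [3] uses $m$ auxiliary variables. When the feasible set is not locally contained in a hyperplane, no stable decomposition achieves the same with fewer, and the RQP variables are forced to leading order. If fewer variables must be used and $\nu_q$ is finite, formula (19) gives a choice of optimal order. For the barrier function under the standard nondegeneracy conditions, a uniform radius requires as many variables as there are active constraints, even when they are linear.

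The bounds concern balls, in a norm independent of $\mu$, on which every Newton step reduces the error. They do not bound the whole basin of attraction, which may be much larger. They also rely on (4). Reformulations that multiply the equations by a matrix depending on $x$, as in the reduced system of Goodman (Ref. [12]), are not decompositions in this sense. Finally, the best radius of unstable decompositions for a single objective is not determined here when $\nu_q\ge2$. Example 3.2 shows that it can exceed the order $\mu^{1/\nu_q}$.
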